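# Universality of Embedded Bayesian Network Classifiers with Three or Four Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An embedded Bayesian network classifier (EBNC) uses the conditional distribution of a class variable in a Bayesian network as a regression model. Heckerman and Meek state that its log odds form a linear manifold, and conclude that the Bayesian information criterion (BIC) approximates the log marginal likelihood with bounded error. We determine how badly these statements can fail, using one four-node structure with no hidden variables, in which two inputs may have many states.

With three classes, every semialgebraic subset of $(1,\infty)^n$ is obtained by fixing all but $n$ of the posterior odds. With three classes and a Dirichlet prior, the error of the BIC on $N$ cases can be $\alpha\log N+\beta\log\log N+O_p(1)$ for any rational $\alpha$ and integer $\beta\ge0$. With four classes and a prior locally comparable to volume on the model, such as the Jeffreys prior, every such pair with $\alpha<0$ occurs. For the uniform Dirichlet prior and for the latter priors, no correctly specified EBNC has any other unbounded error. The distributions in our examples are exceptional, but they are strictly positive and have the structure as a perfect map.

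## 1 Introduction

Heckerman and Meek (2019) proposed the EBNC as a parsimonious local distribution function. Their learning method rests on two statements. The first, their Theorem 1, is that the posterior log odds allowed by an EBNC form a linear manifold. The second, their Theorem 2 and Equation 9, is that the Laplace and BIC approximations are therefore valid. Roos et al. (2005) showed that the model is exactly a logistic regression when the structure satisfies a graph condition, as naive Bayes does, and that this equivalence can fail otherwise. In this paper, we show that a four-node structure violating the condition can simulate any system of polynomial equations, and that the marginal likelihood inherits the singularities of the system.

Failures of the BIC are familiar for networks with hidden variables (Rusakov and Geiger, 2005; Zwiernik, 2011). The general theory replaces the dimension by a real log canonical threshold (Watanabe, 2009; Lin, 2017), and Watanabe shows that the Jeffreys prior gives a penalty at least as large as that of the BIC. This theory does not say which thresholds a given family attains. We answer that question for EBNCs.

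The idea of simulating arithmetic by incidences goes back to von Staudt and underlies the universality theorems of Mnëv (1988) and Vakil (2006). The closest result we know for discrete statistical models is Shitov's (2016) universality theorem for nonnegative matrix factorizations. It describes sets of parameters in a model whose hidden variable has an unbounded number of states. Here every variable is observed, the number of classes is fixed, and we control the prior mass near the true distribution up to a constant factor.

In Section 2, we describe the model. In Section 3, we encode polynomials in it. In Section 4, we show that its sections are arbitrary. In Sections 5 and 6, we compute the marginal likelihood under two kinds of prior. In Section 7, we list all possible errors of the BIC and show that recognizing an unbounded error is NP-hard.

The scope of these results should be kept in mind. The numbers of states of two inputs grow with the system being simulated. Also, the distributions at which we show the BIC to fail have prior probability zero. They are not, however, excluded by the perfect-map hypothesis of Heckerman and Meek.

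We write $F\lesssim G$ for $F=O(G)$, and $F\asymp G$ when both $F\lesssim G$ and $G\lesssim F$. Estimates in $\varepsilon$ refer to $\varepsilon\to0$. Their constants may depend on the model, the true distribution, and the prior. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities; see Bochnak et al. (1998) for the standard properties. We use $\mathcal H^d$ for $d$-dimensional Hausdorff measure. All network parameters are strictly positive.

## 2 A Four-Node EBNC

Let $\mathbf m$ be the structure with arcs
$$Y\to X_1,\qquad Y\to X_2,\qquad Y\to X_3,\qquad X_1\to X_3\leftarrow X_2 .$$
Its only constraint is that $X_1$ and $X_2$ are independent given $Y$. The class $Y$ has $r$ states, and $X_3$ has three. We call the $s$ states of $X_1$ *rows*, the $t$ states of $X_2$ *columns*, and a pair $c=(i,j)$ a *cell*.

We describe a classifier by its *table* of posterior odds
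$$T_{cz,k}=\frac{p(y^k\mid c,z)}{p(y^1\mid c,z)},\qquad k=2,\dots,r,$$
where $z$ is the state of $X_3$. Thus, a table places three points $T_{c1},T_{c2},T_{c3}\in\mathbb R_{>0}^{r-1}$ in each cell. The log odds are $\lambda=\log T$. Let $\mathcal M$ be the set of tables obtained from $\mathbf m$. It is semialgebraic, as is the corresponding set for any EBNC.

Let $\mathcal R_r$ be the set of arrays $\rho_{ij}=P_i\circ Q_j$, where $P_i,Q_j\in\mathbb R_{>0}^{r-1}$ and $\circ$ is the coordinatewise product. We call $P_i$ and $Q_j$ *labels*. We set $P_1=(1,\dots,1)$, so that the remaining labels are coordinates on $\mathcal R_r$. The next lemma expresses the familiar fact that prior odds are an average of posterior odds.

**Lemma 1** *A table $T$ belongs to $\mathcal M$ if and only if there is a $\rho\in\mathcal R_r$ such that each $\rho_c$ lies in the relative interior of the convex hull of $T_{c1},T_{c2},T_{c3}$.*

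**Proof:** Given parameters $\theta$, let $\rho_c$ be the odds of $Y$ given $c$ alone, and let $q_{cz}=\theta(z\mid c,y^1)$. Then $\rho\in\mathcal R_r$ and
$$T_{cz,k}=\rho_{c,k}\,\theta(z\mid c,y^k)/q_{cz}.\tag{1}$$
Hence $\rho_c=\sum_zq_{cz}T_{cz}$.

Conversely, suppose that $\rho_c=\sum_zq_{cz}T_{cz}$ for positive probability vectors $q_c$. Put $T_{cz,1}=1$, choose any positive weights $\omega_i,\omega'_j$, and define
$$p(y^k,i,j,z)\propto\omega_i\,\omega'_j\,q_{cz}\,T_{cz,k}.\tag{2}$$
This distribution has table $T$. Summing over $z$ shows that $X_1$ and $X_2$ are independent given $Y$. □

We call such a $\rho$ a *witness* for $T$.

## 3 Arithmetic in an EBNC

Take $r=3$ and write $\rho_c=(A_c,B_c)$. If the points of a cell span a large triangle, then Lemma 1 leaves $\rho_c$ locally free. If they span a segment, then it imposes one linear equation.

Accordingly, a *system* assigns nonconstant affine functions $\ell_c(A,B)$ to some cells, which we call *constrained*. The other cells are *free*, and for them we put $\ell_c=0$. We view the cells as the edges of the complete bipartite graph on the rows and columns.

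**Lemma 2** *Let $f:\mathbb R^n\to\mathbb R^\nu$ be a polynomial map. There is a system whose constrained cells include input cells $c_1,\dots,c_n$ and output cells $o_1,\dots,o_\nu$, with the following properties. Let $w_i=A_{c_i}$, and let $\eta\in\mathbb R^e$ list the values $\ell_c(\rho_c)$ at all constrained cells other than the outputs.*

*(a) The map $\rho\mapsto(w,\eta)$ is a diffeomorphism from $\mathcal R_3$ onto an open set containing $\mathbb R^n_{>0}\times\{0\}$.*

*(b) At the point $\rho(w)$ with coordinates $(w,0)$, we have $\rho_{c_i}=(w_i,w_i)$ and $\ell_{o_j}=f_j(w)$.*

*(c) The free cells contain three edge-disjoint spanning trees.*

**Proof:** Begin with a *base* of ten rows and ten columns. For $k=0,\dots,4$, the cells with $j-i\in\{2k,2k+1\}$ modulo 10 form a Hamiltonian cycle. Deleting an edge from each cycle gives five disjoint spanning trees of the base. Put $A-1$ on the first tree and $B-1$ on the second. A positive rank-one array is smoothly and freely parameterized by its entries on any spanning tree. Thus these functions are coordinates for the base labels, and they vanish exactly when all base labels are $(1,1)$.

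We add the other vertices one at a time, and describe their labels when $\eta=0$. A row *holds* $x$ if its label is $(1/x,1/x)$. Base rows hold 1.

For each input, add a row with $A-B$ against a base column, and call that cell $c_i$. This row has label $(w_i,w_i)$, so it holds $1/w_i$.

To operate on distinct rows holding $x$ and $x'$, add a column with $A-1$ against the first and $B-1$ against the second. Its label is $(x,x')$. Then do one of the following.

* *Sum.* Let $\gamma,\gamma'\ge0$, not both zero. Add a row with $\gamma A+\gamma'B-1$ against this column and $A-B$ against a base column. It holds $\gamma x+\gamma'x'$.
* *Quotient.* Add a row with $A-B$ against this column and $B-1$ against a base column. Its label is $(x'/x,1)$. Next add a column and then a row, each with $A-1$ against the vertex just added and $A-B$ against a base vertex. The column has label $(x/x',x/x')$, and the row holds $x/x'$.
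* *Output.* Put $A-B$ on an unused cell between this column and a base row. Its value is $x-x'$.

Sums provide copies and positive constants. Quotients provide reciprocals and products. Hence any nonzero polynomial in $w$ with nonnegative coefficients can be held by a row. Each $f_j$ is a difference of two such polynomials, which gives (b).

Each new vertex contributes two new coordinates of $(w,\eta)$, and these are affine functions of its label. Their coefficient matrix is invertible for all positive values of the earlier labels. Indeed, for a sum against columns with labels $(a,b)$ and $(a',b')$, its determinant is $-\gamma ab'-\gamma'ba'<0$. In every other case it is triangular with nonzero diagonal. Thus $\rho\mapsto(w,\eta)$ is injective and has an invertible derivative. All the labels described above are positive when $w$ is positive, which gives (a).

Finally, each new vertex has at most three constrained cells with base vertices. We can therefore attach it, by three different free cells, to the three unused trees of the base. This gives (c). □

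We may also *pin* a new vertex to any label $(a,b)$ by putting $A-a$ and $B-b$ against two base vertices. The same proof shows that pinning preserves (a)–(c).

We use pinning to meet the perfect-map hypothesis. Fix a three-class distribution $p^\circ$ with $s=t=2$ that has $\mathbf m$ as a perfect map and a nondegenerate triangle in each cell. Parameters outside a proper algebraic subset have these properties (Meek, 1995), so we may take $p^\circ$ to be rational.

When we need four classes, we split the first class of $p^\circ$ into two equally likely copies $y^1$ and $y^4$. The odds of $y^4$ are then 1. The structure remains a perfect map, because any independence in the split distribution survives the merging of the two identical classes.

To every system we add two rows and two columns pinned to the labels of $p^\circ$, using the first two coordinates if $r=4$. The four free cells between them form the *reference block*.

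**Lemma 3** *Suppose that a table and one of its witnesses agree with those of $p^\circ$ on the reference block. Then the table is obtained from a distribution that has $\mathbf m$ as a perfect map.*

**Proof:** Barycentric coordinates in a triangle are unique, so the vectors $q_c$ also agree with those of $p^\circ$ on the block. Hence Equation 2 reproduces $p^\circ$ for suitable weights supported on the block. Each independence statement is a system of polynomial equations in the weights. A statement not implied by $\mathbf m$ fails at these weights, and therefore fails for almost all positive weights. There are finitely many such statements. □

We now turn a system into a table. Given a nonempty compact set $K\subset\mathbb R^n_{>0}$, choose a closed triangle $\Delta\subset\mathbb R^2_{>0}$ whose interior contains $\rho_c(w)$ for all $c$ and all $w\in K$. Let $\Delta_c$ be the triangle of $p^\circ$ on the reference block, and let $\Delta_c=\Delta$ elsewhere.

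For a constrained cell, the line $\ell_c=0$ meets the interior of $\Delta$. It contains $(1,1)$ if $c$ is an output, and it contains $\rho_c(w)$ otherwise. The *standard table* places

* the three vertices of $\Delta_c$ in each free cell, and
* the two endpoints of $\Delta\cap\{\ell_c=0\}$, with the second listed twice, in each constrained cell.

By Lemmas 1 and 2, every witness for this table has the form $\rho(w)$ with $f(w)=0$. Conversely, every zero of $f$ in $K$ gives a witness.

## 4 The Shape of an EBNC

If we fix some of the odds of an EBNC, then the others range over a semialgebraic set. On the orthant $(1,\infty)^n$, there is no further restriction.

**Theorem 1** *Let $S\subseteq(1,\infty)^n$ be semialgebraic, and let $r=3$. We can choose $s$ and $t$, select $n$ entries of the table, and fix all other entries, so that the table with selected entries $\tau\in\mathbb R_{>0}^n$ belongs to $\mathcal M$ if and only if $\tau\in S$. For each $\tau\in S$, the table is obtained from a distribution that has $\mathbf m$ as a perfect map.*

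**Proof:** Let $S'\subseteq(1,2)^n$ be the image of $S$ under $w_i=2-1/\tau_i$. Write $S'$ as a finite union of sets $\{g_j=0,\ g_{jl}>0\text{ for all }l\}$, with the polynomials $g_{jl}$ scaled to be less than 1 on $[1,2]^n$. Put
$$f(w,w')=\prod_j\Big(g_j(w)^2+\sum_l\big(g_{jl}(w)+1-w'_{jl}\big)^2\Big).$$
A point $w\in(1,2)^n$ lies in $S'$ if and only if $f(w,w')=0$ for some $w'$ with entries in $(1,2)$.

Take the standard table for $f$, where $K$ is the cube with all coordinates in $[1,2]$, and make two changes. First, give every input cell the segment from $(1,1)$ to $(2,2)$. This confines each input to $(1,2)$.

Second, for each $i\le n$, choose a free cell between the $i$th input row and a base column. Give it the points $(\tau_i,1),(1,2),(1,2)$. Their positive convex combinations are
$$\big(1+q(\tau_i-1),\,2-q\big),\qquad 0<q<1.$$
A witness has the value $(w_i,w_i)$ in this cell. That value is such a combination exactly when $\tau_i>1$ and $w_i=2-1/\tau_i$. Consequently, a witness exists if and only if $\tau\in S$. Lemma 3 gives the last assertion. □

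When $r=3$, the set $\mathcal M$ has full dimension $6st$, because it contains every table whose triangles all surround $(1,1)$. If its log odds formed a linear manifold, it would be open, and so would all its sections. Theorem 1 therefore contradicts Theorem 1 of Heckerman and Meek. Their proof takes the set of attainable likelihood ratios to be open, which fails where the three points of a cell are collinear.

Three classes are necessary for Theorem 1. When $r=2$, the condition in Lemma 1 is a Boolean combination of linear inequalities in $\lambda$ and the log labels, so all sections are piecewise linear in $\lambda$.

## 5 The Marginal Likelihood under a Dirichlet Prior

The following definitions apply to any EBNC. Let $D$ consist of $N$ independent complete cases. The inputs have any fixed strictly positive distribution, and the class follows a table $T^*\in\mathcal M$. Let $L(T)=\sum_l\log p(y_l\mid\mathbf x_l,T)$. For a prior $\mu$ on $\mathcal M$, the *error of the BIC* is
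$$E_N=\log\int e^{L}\,d\mu-\Big(\sup_{\mathcal M}L-\frac d2\log N\Big),\qquad d=\dim\mathcal M .$$
We omit the factor of the marginal likelihood that belongs to the inputs. In the selection procedure of Heckerman and Meek, it is the same for all the classifiers being compared.

A *Dirichlet prior* is induced by independent Dirichlet distributions, with arbitrary positive hyperparameters, on the local distributions of the embedded network. It is *uniform* if all the hyperparameters are 1.

We need a theorem of Comte et al. (2000). It says that the volume of a bounded set varying in a semialgebraic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Expanding these functions in Puiseux series gives the following form.

**(V)** *If $S_\varepsilon$ is a semialgebraic family of bounded sets of dimension $k$, then $\mathcal H^k(S_\varepsilon)\asymp\varepsilon^a\log^b(1/\varepsilon)$ for some rational $a$ and integer $b\ge0$.*

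Call a polynomial map $f:\mathbb R^n\to\mathbb R^\nu$, $n\ge1$, *admissible* if its real zero set is nonempty and compact. Let $\Omega$ be a compact semialgebraic neighborhood of that set. By (V),
$$V_f(\varepsilon):=\operatorname{vol}\{w\in\Omega:|f(w)|\le\varepsilon\}\asymp\varepsilon^{a_f}\log^{b_f}(1/\varepsilon).$$
The exponents do not depend on $\Omega$. The number $a_f$ is the real log canonical threshold of $f$, and $b_f+1$ is its multiplicity.

Let $\mathcal B_\varepsilon$ be the set of tables whose entries are within $\varepsilon$ of those of $T^*$. The next lemma is a standard principle of singular learning theory. We include a proof because our parameter space is not compact.

**Lemma 4** *For any EBNC and any $T^*\in\mathcal M$, if $\mu(\mathcal B_\varepsilon)\asymp\varepsilon^a\log^b(1/\varepsilon)$ with $a,b\ge0$, then*
$$E_N=\frac{d-a}{2}\log N+b\log\log N+O_p(1).$$

**Proof:** Regard $L$ as a function of $h=\lambda-\lambda^*$ on the space of all tables. It is concave, its negative Hessian is at most $NI$, and its gradient at 0 is $O_p(\sqrt N)$. With probability tending to one, every input configuration occurs in at least a fixed fraction of the cases. The negative Hessian is then at least $2\kappa NI$ on $|h|\le1$, for some $\kappa>0$.

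Put $u=\sqrt N|h|$. For large $K_0$ and $N$, with probability as close to one as we wish,
$$-K_0u-u^2\le L(h)-L(0)\le K_0u-\kappa\min(u^2,\sqrt N\,u)\quad\text{for all }h.$$
For large $N$, the right side is at most $K_1-u$, where $K_1$ is a constant. Hence $\sup_{\mathcal M}L=L(0)+O_p(1)$, and
$$\mu(u\le1)\lesssim\int e^{L-L(0)}d\mu\lesssim\sum_{j\ge1}e^{-j}\mu(u\le j).$$
Small balls in $\lambda$ and in $T$ are comparable, so the hypothesis gives $\mu(u\le j)\lesssim j^a\mu(u\le1)$ for all $j\geq 1$. Both bounds are therefore of order $N^{-a/2}\log^bN$. □

**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R^\nu$ be admissible, and let $r=3$. There are $s$, $t$, and a table $T^*$, obtained from a distribution that has $\mathbf m$ as a perfect map, such that for every Dirichlet prior*
$$E_N=\frac{\nu-a_f}{2}\log N+b_f\log\log N+O_p(1).$$

**Proof:** Translate $f$ so that its zero set $K$ lies in $\mathbb R^n_{>0}$, and let $T^*$ be the standard table. Lemma 3 gives the perfect map. By Lemma 4, it suffices to show that
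$$\mu(\mathcal B_\varepsilon)\asymp\varepsilon^{6st-\nu}V_f(\varepsilon).\tag{3}$$

*Localization.* Let $U=\{w\in\Omega,\ |\eta|\le\eta_0\}$. Take $\Omega$ and $\eta_0$ so small that $U$ is a compact subset of $\mathcal R_3$ on which each $\rho_c$ lies in the interior of $\Delta_c$.

If $\rho$ is a witness for a table in $\mathcal B_\varepsilon$, then $\rho_c$ is within $O(\varepsilon)$ of the convex hull of the points $T^*_{cz}$. These hulls are compact subsets of the open positive quadrant, and $\mathcal R_3$ is closed among positive arrays. Thus every limit of such witnesses as $\varepsilon\to0$ lies in $\mathcal R_3$ and satisfies all the equations $\ell_c=0$. It equals $\rho(w)$ for some $w\in K$. Consequently, all these witnesses lie in $U$ when $\varepsilon$ is small.

*The prior on $\rho$.* We give each probability vector its logit coordinates, the logarithms of the ratios of its entries to its first entry. In these coordinates a Dirichlet density is continuous, positive, and bounded.

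The quantities $\log P_{i,k}$ and $\log(Q_{j,k}/Q_{1,k})$ are differences between a logit for class $k$ and the same logit for class 1. The quantity $\log Q_{1,k}$ is a logit of $Y$ plus a function of the logits of $X_1$ and $X_2$. Therefore the log labels, together with the class-1 logits of $X_1$ and $X_2$, are coordinates for the parameters of $Y,X_1,X_2$, and the change of coordinates has unit Jacobian. Integrating out the class-1 logits shows that $\rho$ has a density bounded above and below by positive constants on $U$.

*One cell.* Given $\rho$, the parameters of $X_3$ in different cells are independent. Let $\pi_c(\rho)$ be the conditional probability that the entries in cell $c$ are within $\varepsilon$ of those of $T^*$. Put $\delta_c=2$ for a free cell and $\delta_c=1$ for a constrained cell. We claim that, uniformly on $U$,

1. $\pi_c=0$ unless $|\ell_c(\rho_c)|=O(\varepsilon)$;
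2. $\pi_c\lesssim\varepsilon^{4+\delta_c}$;
3. $\pi_c\gtrsim\varepsilon^{4+\delta_c}$ if $|\ell_c(\rho_c)|\le\kappa\varepsilon$, where $\kappa>0$ is a small constant.

Let $\bar\rho=\sum_zq_{cz}T^*_{cz}$. This point satisfies $\ell_c(\bar\rho)=0$. It is an injective affine function of $\delta_c$ coordinates of $q_c$, namely $(q_{c1},q_{c2})$ for a triangle and $q_{c1}$ for a segment.

The event in question implies $|\bar\rho-\rho_c|=O(\varepsilon)$, which proves the first claim. It also confines these $\delta_c$ coordinates to a set of diameter $O(\varepsilon)$. That set stays away from the boundary of their range, because $\rho_c$ stays away from the boundary of $\Delta_c$. Its probability is therefore $O(\varepsilon^{\delta_c})$. Given $q_c$, Equation 1 confines each of the four logits of $\theta(\cdot\mid c,y^2)$ and $\theta(\cdot\mid c,y^3)$ to an interval of length $O(\varepsilon)$. This proves the second claim.

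Now suppose that $|\ell_c(\rho_c)|\le\kappa\varepsilon$. With probability $\gtrsim\varepsilon^{\delta_c}$, the vector $q_c$ lies in a fixed compact subset of the open simplex and $|\bar\rho-\rho_c|=O(\kappa\varepsilon)$. For $k=2,3$, the numbers $q_{cz}T^*_{cz,k}/\bar\rho_k$ form a probability vector. With probability $\gtrsim\varepsilon^4$, the four logits are within $\kappa\varepsilon$ of the logits of these two vectors. Equation 1 then gives $|T_{cz}-T^*_{cz}|=O(\kappa\varepsilon)$. Taking $\kappa$ small proves the third claim.

*All cells.* There are $e+\nu$ constrained cells, so $\sum_c(4+\delta_c)=6st-e-\nu$. By Lemma 2, the outputs equal $f(w)+O(|\eta|)$ on $U$. Hence the part of $U$ where all $|\ell_c|$ are at most a given constant times $\varepsilon$ has volume of order $\varepsilon^eV_f(\varepsilon)$. Integrating $\prod_c\pi_c(\rho)$ over $U$ gives Equation 3. □

Theorem 2 has a direct consequence for model selection. Take $f=w_1^2+\dots+w_n^2$ with $n\ge3$, so that $a_f=n/2$ and $b_f=0$. Compare the EBNC with an unrestricted table, giving both Dirichlet priors. The two models have the same dimension, and their BIC scores differ by $O_p(1)$. Yet the log Bayes factor in favor of the EBNC is
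$$-\frac{n-2}{4}\log N+O_p(1).$$
Thus the exact conditional marginal likelihood rejects $\mathbf m$ with probability tending to one, even when the cases are drawn from a distribution for which $\mathbf m$ is a perfect map.

## 6 The Marginal Likelihood under an Intrinsic Prior

Heckerman and Meek place their prior on non-redundant coordinates of the model. One might hope that a well-behaved prior of this kind removes the difficulty.

Call a prior on $\mathcal M$ *intrinsic* if it has a density with respect to $\mathcal H^d$ that is bounded above and below by positive constants on each bounded set of log odds. The Jeffreys prior, which is normalized volume on $\mathcal M$ in the Fisher metric, is an example. For such priors, the order of $\mu(\mathcal B_\varepsilon)$ depends only on the set $\mathcal M$. We show that, with four classes, this set has arbitrarily thin cusps.

**Theorem 3** *Let $g:\mathbb R^n\to\mathbb R^\nu$ be admissible, and let $r=4$. There are $s$, $t$, and a table $T^*$, obtained from a distribution that has $\mathbf m$ as a perfect map, such that for every intrinsic prior*
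$$E_N=-\frac{a_g}{4}\log N+b_g\log\log N+O_p(1).$$

**Proof:** Translate $g$ so that its zeros are positive. Apply Lemma 2 to the single polynomial
$$f(w,v)=|g(w)|^2+(v-1)^2,$$
and let $o$ be the output cell. Add the reference block, and choose the triangles $\Delta_c$ with $K$ the zero set of $f$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the three free spanning trees.

Put $d_0=\dim\mathcal R_4=3(s+t-1)$ and $d=8st+d_0$. By Equation 1, a table is a rational function of $\rho$ and the $8st$ free parameters of $X_3$, so $\dim\mathcal M\le d$. We shall show that
$$\mathcal H^d(\mathcal M\cap\mathcal B_\varepsilon)\asymp\varepsilon^d\,V_g(\sqrt\varepsilon).\tag{4}$$
This implies that $\dim\mathcal M=d$, and Lemma 4 then gives the theorem.

*The table.* Write $\rho_c=(A_c,B_c,C_c)$. Fix $\kappa>0$ so small that $1+\kappa\ell_c>0$ on every $\Delta_c$. In cell $c$, let $T^*$ consist of the three points of the plane $C=1+\kappa\ell_c(A,B)$ that lie above the vertices of $\Delta_c$. Define $F:\mathcal R_4\to\mathbb R^{st}$ by
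$$F(\rho)_c=1+\kappa\ell_c(A_c,B_c)-C_c .$$

Let $\zeta=(C_c-1)_{c\in\Gamma_1}$. The array $C$ is a smooth function of $\zeta$, and is identically 1 when $\zeta=0$. Thus $(w,v,\eta,\zeta)$ are coordinates on $\mathcal R_4$, and
$$F(w,v,0,0)=\kappa f(w,v)\,\mathbf e_o,\tag{5}$$
where $\mathbf e_o$ is the unit vector of the output cell. Moreover, $F=0$ exactly when $\zeta$, $\eta$, and $f$ all vanish. These points are the witnesses for $T^*$, and Lemma 3 gives the perfect map.

Let $U$ be the product of $\Omega$ with small closed balls in $v-1$, $\eta$, and $\zeta$. Choose it so that each $(A_c,B_c)$ lies in the interior of $\Delta_c$ on $U$. Reading $F$ first on $\Gamma_1$, then on the constrained cells other than $o$, and then on $o$, we find that
$$|F|\asymp|\zeta|+|\eta|+f(w,v)\quad\text{on }U.\tag{6}$$

*The model near $T^*$.* Near $T^*$, we may use the following smooth coordinates in each cell. Six are the $(A,B)$ coordinates of the three points. The other three are the coefficients $\xi_c\in\mathbb R^2$ and $\chi_c\in\mathbb R$ of the plane through them,
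$$C=1+\kappa\ell_c(A,B)+\xi_c\cdot(A,B)-\chi_c .$$
Put $F_\xi(\rho)_c=F(\rho)_c+\xi_c\cdot(A_c,B_c)$.

A table near $T^*$ lies in $\mathcal M$ if and only if $\chi=F_\xi(\rho)$ for some $\rho\in U$. Necessity follows from the localization argument in Theorem 2. Sufficiency holds because $(A_c,B_c)$ remains inside the slightly perturbed triangle. Hence, in these coordinates, $\mathcal M$ is locally the product of a $6st$-dimensional cube and the image of
$$\Phi(\rho,\xi)=(\xi,F_\xi(\rho)).$$
Let $W_\varepsilon=\{(\rho,\xi):\rho\in U,\ |\xi|\le\varepsilon,\ |F_\xi(\rho)|\le\varepsilon\}$. Equation 4 reduces to
$$\mathcal H^{2st+d_0}(\Phi(W_\varepsilon))\asymp\varepsilon^{2st+d_0}V_g(\sqrt\varepsilon).\tag{7}$$

*The area formula.* Let $J$ be the derivative of $F_\xi$ with respect to $(w,v,\eta,\zeta)$, and let $\sigma_1\ge\dots\ge\sigma_{d_0}$ be its singular values. A bounded shear makes the derivative of $\Phi$ block diagonal, with blocks $I$ and $J$. Its Jacobian is therefore of order $\sigma_1\cdots\sigma_{d_0}$.

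By the area formula (Federer, 1969, §3.2), the integral of the Jacobian over $W_\varepsilon$ is the measure of the image counted with multiplicity. The fibers of $\Phi$ in $W_\varepsilon$ form a semialgebraic family, so the finite ones have size bounded independently of $\varepsilon$. The infinite ones lie over a null set, because the integral is finite. Consequently,
$$\mathcal H^{2st+d_0}(\Phi(W_\varepsilon))\asymp\int_{W_\varepsilon}\sigma_1\cdots\sigma_{d_0}.$$

*Upper bound.* By Equation 6, each of $|\zeta|$, $|\eta|$, and $f$ is $O(\varepsilon)$ on $W_\varepsilon$. The vector $(\eta,\zeta)$ has $d_0-n-1$ coordinates, so
$$\operatorname{vol}(W_\varepsilon)\lesssim\varepsilon^{2st}\cdot\varepsilon^{d_0-n-1}\cdot\varepsilon^{1/2}\cdot V_g(\sqrt\varepsilon).\tag{8}$$
Also, $|\nabla f|=O(\sqrt\varepsilon)$ there. By Equation 5, each of the $n+1$ columns of $J$ belonging to $(w,v)$ has the form $O(\sqrt\varepsilon)\,\mathbf e_o+O(\varepsilon)$. A nonzero term in their exterior product contains $\mathbf e_o$ at most once, so that product is $O(\varepsilon^{n+1/2})$. The other columns are bounded. Thus $\sigma_1\cdots\sigma_{d_0}\lesssim\varepsilon^{n+1/2}$, which gives the upper bound in Equation 7.

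*Lower bound.* Let $\xi^\circ_c$ be $(1,0)$ on $\Gamma_2$, $(0,1)$ on $\Gamma_3$, and zero elsewhere. For small constants $\kappa_1,\kappa_2>0$, put $\delta=\kappa_1\varepsilon$ and consider the set where $w\in\Omega$ and
$$|g(w)|^2\le\delta,\qquad \tfrac12\sqrt\delta\le v-1\le\sqrt\delta,\qquad|\eta|,|\zeta|\le\delta,\qquad|\xi-\delta\xi^\circ|\le\kappa_2\delta .$$
By Equation 6, this set lies in $W_\varepsilon$. Its volume has the order of the right side of Equation 8. It remains to show that $\sigma_1\cdots\sigma_{d_0}\gtrsim\varepsilon^{n+1/2}$ on it.

Let $u$ be a tangent vector, and let dots denote derivatives along $u$. When $\xi=\delta\xi^\circ$, the entries of $Ju$ on $\Gamma_1$, $\Gamma_2$, and $\Gamma_3$ are, respectively,
$$-\dot C_c,\qquad\delta\dot A_c-\dot C_c,\qquad\delta\dot B_c-\dot C_c .$$
Each of the arrays $A,B,C$ is a smooth function of its entries on any spanning tree. Hence $|\dot C|$, $\delta|\dot A|$, and $\delta|\dot B|$ are all $O(|Ju|)$, and so $|Ju|\gtrsim\delta|u|$. Moving $\xi$ by $\kappa_2\delta$ changes $J$ by $O(\kappa_2\delta)$. For small $\kappa_2$, we conclude that $\sigma_{d_0}\gtrsim\varepsilon$.

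Next suppose that $\dot w=0$. Up to errors of size $O(\varepsilon|u|)$, the entries of $Ju$ are

* $-\dot\zeta$ on $\Gamma_1$,
* $\kappa\dot\eta+O(|\dot\zeta|)$ on the constrained cells other than $o$, and
* $2\kappa(v-1)\dot v+O(|\dot\eta|+|\dot\zeta|)$ on $o$.

Therefore
$$|\dot\zeta|+|\dot\eta|+\sqrt\varepsilon\,|\dot v|\lesssim|Ju|+\varepsilon|u| .$$
For small $\varepsilon$, the last term can be absorbed on the left. Thus $|Ju|\gtrsim\sqrt\varepsilon\,|u|$ on a subspace of dimension $d_0-n$, and $|Ju|\gtrsim|u|$ on its hyperplane $\dot v=0$. The minimax characterization of singular values now gives
$$\sigma_{d_0-n-1}\gtrsim1,\qquad\sigma_{d_0-n}\gtrsim\sqrt\varepsilon,\qquad\sigma_{d_0}\gtrsim\varepsilon .$$
The product of all the singular values is therefore $\gtrsim\varepsilon^{n+1/2}$, which proves Equation 7. □

The BIC in Theorem 3 uses the true dimension of $\mathcal M$. The error comes from the shape of the model at $T^*$, and correcting a parameter count does not remove it.

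## 7 The Possible Errors of the BIC

We can now say exactly what remains of the claim that $E_N=O_p(1)$.

**Theorem 4** *Consider any finite-state EBNC, any $T^*$ in the model, and either the uniform prior or an intrinsic prior. Then*
$$E_N=\alpha\log N+\beta\log\log N+O_p(1)$$
*for some rational $\alpha$ and integer $\beta\ge0$.*

*(a) Under the uniform prior, every such pair occurs, already for the structure $\mathbf m$ with three classes.*

*(b) Under intrinsic priors, the pairs that occur are exactly $(0,0)$ and those with $\alpha<0$. All of the latter occur for $\mathbf m$ with four classes.*

**Proof:** Under the uniform prior, $\mu(\mathcal B_\varepsilon)$ is proportional to the volume of a semialgebraic set of parameters with nonempty interior. Under an intrinsic prior, it is of order $\mathcal H^d(\mathcal M\cap\mathcal B_\varepsilon)$. This measure is positive, because the parameterization is rational and so has rank $d$ on a dense set. In both cases, (V) and Lemma 4 give the stated form.

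A semialgebraic set of dimension $d$ has $\mathcal H^d$-measure $O(\varepsilon^d)$ in a ball of radius $\varepsilon$ (Yomdin and Comte, 2004, Chapter 5). Under an intrinsic prior, we therefore have $\alpha<0$ or $\alpha=\beta=0$. An unrestricted table gives $(0,0)$.

To realize the other pairs, write a given positive rational as $a=(2+j)/k$, with integers $j\ge0$ and $k\ge1$. For $w\in\mathbb R^{\beta+2}$ and $u\in\mathbb R^j$, let
$$g(w,u)=\big((|w|^2-1)^k,\ (w_1\cdots w_{\beta+1})^k,\ u_1^k,\dots,u_j^k\big).$$
This map is admissible. On the unit sphere, the hypersurfaces $w_i=0$ for $i\le\beta+1$ cross normally, and all of them meet at the two poles. The part of the sphere where $|w_1\cdots w_{\beta+1}|\le\delta$ thus has measure of order $\delta\log^\beta(1/\delta)$. Taking $\delta=\varepsilon^{1/k}$ gives $V_g(\varepsilon)\asymp\delta^{2+j}\log^\beta(1/\delta)$. Hence $a_g=a$ and $b_g=\beta$.

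For (b), apply Theorem 3 with $a=-4\alpha$. For (a), choose a positive integer $\nu>2\alpha$ and put $a=2\nu-4\alpha$. Apply Theorem 2 to the map $f=(|g|^2,0,\dots,0)$ with $\nu$ components, for which $a_f=a/2$ and $b_f=\beta$. □

In the settings of Theorems 2 and 3, the error is bounded for $\mu$-almost every $T^*$. For Theorem 2, the prior is absolutely continuous, so the Lebesgue differentiation theorem gives $\mu(\mathcal B_\varepsilon)\asymp\varepsilon^d$ almost everywhere. For Theorem 3, the model is a smooth manifold near almost every point.

Heckerman and Meek compute their penalty by Gaussian elimination, in time polynomial in the size of the table. Unless P = NP, no procedure of that cost can recognize the tables at which the penalty is correct.

**Corollary** *Given a rational three-class table $T^*$ that is promised to lie in $\mathcal M$, deciding whether $E_N$ is unbounded in probability under the uniform prior is hard for the existential theory of the reals, and hence NP-hard.*

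**Proof:** Deciding whether integer polynomials of degree at most two have a common zero in the unit ball of $\mathbb R^n$ is complete for that theory (Schaefer, 2013). Let $h$ be the sum of their squares, regarded as a function on $\mathbb R^{n+1}$ that ignores the last coordinate. The question is whether $h$ vanishes somewhere on the unit sphere. Consider the admissible map
$$f(w,v)=\big(|w|^2-1,\ v_1^2+v_2^2-1,\ v_1h(w)^{n+1}\big).$$

If $h$ has no zero on the sphere, then the derivative of $f$ has rank 3 at every zero of $f$. Thus $a_f=3$ and $b_f=0$, and Theorem 2 gives $E_N=O_p(1)$.

If $h$ has such a zero, then $h^{n+1}=O(\varepsilon)$ within distance $\varepsilon^{1/(n+1)}$ of it. Thus $V_f(\varepsilon)\gtrsim\varepsilon^{2+n/(n+1)}$, so $a_f<3$ and $E_N\to\infty$ in probability.

Finally, the table can be built in polynomial time. Translate the zeros of $f$ into $[1,3]^{n+3}$. Carry each intermediate value as a difference of two nonzero polynomials with nonnegative integer coefficients, and compute the power by repeated multiplication. Lemma 2 then uses polynomially many operations. The degrees are polynomially bounded, so all labels on the cube lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We can therefore choose $\Delta$, and hence the standard table, with rational entries of polynomial length. □

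We do not know whether three classes suffice for the conclusion of Theorem 3 when a larger structure is allowed.
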